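# Rescaled Spectral Descent and the Sampling Cost of Training Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic Spectral Descent changes the norm used to train a Restricted Boltzmann Machine (RBM), in order to get more progress from expensive model samples. We study how far this idea can go. For an RBM with $M$ visible and $J$ hidden units, we show that the smallest norm that globally majorizes the cost function in the weights is the cut norm, up to a factor tending to one as both layers grow. A constant-factor steepest direction in this norm can be found with $O(\log MJ)$ singular value decompositions. Given exact model samples, the resulting method descends to an $\epsilon$-stationary point with $\tilde O(\min(M,J)\Delta/\epsilon^3)$ samples in $O(\Delta/\epsilon)$ rounds, where $\Delta\ge\epsilon$ bounds the initial gap. This guarantee holds for arbitrary weights on the states. When those weights are accessed only through samples, we prove that both counts are optimal up to logarithmic factors, provided $\Delta\le1$, $J$ is at least logarithmic and $\Delta/\epsilon$ is at least polylogarithmic in $MJ/\epsilon$.

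## 1 Introduction

Most of the effort in training an RBM goes into sampling from the model. Carlson, Cevher and Carin [2015a] argued that an optimizer should therefore extract more from each minibatch. They majorized the cost function in the spectral norm and minimized the majorizer with one singular value decomposition (SVD). Their method, Stochastic Spectral Descent (SSD), is a forerunner of the Muon optimizer [Jordan et al., 2024].

Their argument raises two questions. Is the spectral norm the right geometry for an RBM? And how few samples would suffice if each were used as well as possible? *We identify the optimal norm, and we determine the cost of descending to a stationary point, for a bounded initial gap, over the class of objectives that their analysis covers.*

The optimal norm is the cut norm (Theorem 1). A spectral step can guarantee $MJ$ times less progress than a step in this norm. The cut norm is NP-hard to evaluate, but a good descent direction is cheap to find. We repeatedly rescale the rows and columns of the gradient using its own SVD. After $T$ decompositions, the slope of the resulting direction is within a factor $1.783\,(MJ)^{1/(2T)}$ of the best possible (Theorem 2). The case $T=1$ is the SSD majorization step.

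Let $r=\min(M,J)$. Although there are $MJ$ parameters, a minibatch of $\tilde O(r/\epsilon^2)$ exact samples determines the gradient to accuracy $\epsilon$ throughout a unit cut-norm ball. One minibatch can then pay for about $1/\epsilon$ steps (Theorem 3).

Our last result is a matching lower bound (Theorem 4). The majorization of Carlson et al. holds for arbitrary weights on the states, and so does our algorithm. The lower bound applies to every algorithm that works in this generality and learns about the model weights by sampling. It allows unlimited computation, and it holds even for the weaker, spectral notion of stationarity.

| | Stationarity | Rounds | Model samples |
|---|---|---|---|
| SSD, usual descent analysis | spectral | $O(\Delta/\epsilon^2)$ | $\tilde O(r\Delta/\epsilon^4)$ |
| Algorithm 2 | cut | $O(\Delta/\epsilon)$ | $\tilde O(r\Delta/\epsilon^3)$ |
| Any black-box method | spectral or cut | $\tilde\Omega(\Delta/\epsilon)$ | $\tilde\Omega(r\Delta/\epsilon^3)$ |

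The table assumes $\epsilon\le\Delta$. The last row requires $\Delta\le1$ and the size conditions of Theorem 4, and its bound on rounds assumes polynomially many samples.

## 2 Preliminaries and Model Definitions

### 2.1 Notation

The spectral and nuclear norms are $\|\cdot\|_{S_\infty}$ and $\|\cdot\|_{S_1}$, and $\langle G,U\rangle=\operatorname{tr}(G^TU)$. For a vector $p$, $D_p$ is the diagonal matrix with diagonal $p$. Logarithms are natural, and $c,C$ denote positive universal constants. The cut norm, in its $\infty\to1$ form, and its dual are

$$\|U\|_\square=\max_{v\in\{\pm1\}^M,\;h\in\{\pm1\}^J}v^TUh,\qquad \|G\|_*=\max_{\|U\|_\square\le1}\langle G,U\rangle .$$

Since $\|U\|_\square\le\sqrt{MJ}\,\|U\|_{S_\infty}$,

$$\|G\|_{S_1}/\sqrt{MJ}\le\|G\|_*. \tag{1}$$

### 2.2 Restricted Boltzmann Machines

We code the units by $\pm1$. Given data $v_1,\dots,v_N$, a *weighted RBM objective* is $F=f-g$, where

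$$f(W)=\log\sum_{v,h}\omega(v,h)\,e^{v^TWh},\qquad g(W)=\frac1N\sum_{n=1}^N\log\sum_h\omega_n(h)\,e^{v_n^TWh}. \tag{2}$$

The state weights $\omega,\omega_n$ are nonnegative and not identically zero. The model distribution is $p_W(v,h)=\omega(v,h)e^{v^TWh-f(W)}$.

When all state weights equal one, $F$ is the negative log-likelihood of the *plain RBM*, with zero biases. To include trainable biases, add one unit to each layer and let the state weights clamp both to $+1$. The usual $\{0,1\}$ model is a reparametrization of this one. General state weights also describe frozen interactions and examples whose hidden units are observed. They play the role of the weights $\omega$ in Theorem 1 of Carlson et al. [2015a].

### 2.3 The training problem

A *black-box algorithm* receives the function $g$, a starting point $W_0$, and a number $\Delta\ge F(W_0)-\inf F$. It does not receive $\omega$. In each *round* it submits a list of matrices $W$, repetitions allowed, and obtains an independent sample from each $p_W$. Its computation is unrestricted.

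We call $W$ an *$\epsilon$-solution* if

$$F(W)\le F(W_0)\quad\text{and}\quad\|\nabla F(W)\|_*\le\epsilon .$$

The second condition says that every bilinear statistic bounded by one has the same mean, up to $\epsilon$, under the model and under the completed data. The first condition is needed because $W=0$ is always stationary for the plain RBM.

A *weak $\epsilon$-solution* replaces the second condition with $\|\nabla F(W)\|_{S_1}\le\epsilon\sqrt{MJ}$, the quantity controlled by SSD. By (1), every $\epsilon$-solution is a weak one.

## 3 Learning Restricted Boltzmann Machines

### 3.1 The optimal majorization bound

A norm $\mathcal N$ *majorizes* $F$ if, for all $W$ and $U$,

$$F(W+U)\le F(W)+\langle\nabla F(W),U\rangle+\tfrac12\mathcal N(U)^2. \tag{3}$$

Minimizing the right side guarantees a decrease of $\frac12\mathcal N_*(\nabla F(W))^2$, where $\mathcal N_*$ is the dual norm. Smaller norms therefore give better guarantees.

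**Theorem 1.** *The cut norm majorizes every weighted RBM objective. Conversely, let $M,J\ge2$, and suppose that $\mathcal N$ majorizes the plain RBM objective for some data set. Then, for every $U$,*

$$\mathcal N(U)\ge\Big(1-\frac1M\Big)\Big(1-\frac1J\Big)\|U\|_\square .$$

*Proof.* Given in Supplemental Section A. □

SSD uses $\mathcal N=\sqrt{MJ}\,\|\cdot\|_{S_\infty}$. For a gradient with one nonzero entry, the two sides of (1) differ by the factor $\sqrt{MJ}$, so the guaranteed decreases differ by $MJ$.

### 3.2 Minimizing the bound

For probability vectors $p$ and $q$, any matrix $D_p^{1/2}XD_q^{1/2}$ with $\|X\|_{S_\infty}\le1$ has cut norm at most one. SSD takes $p$ and $q$ uniform. Algorithm 1 adapts them to the gradient.

> **Algorithm 1** Rescaled sharp operator, $\mathrm{Sharp}(G,T)$
>
> 1. If $G=0$, return $(0,0)$. Otherwise let $p^1\in\mathbb R^M$ and $q^1\in\mathbb R^J$ be uniform probability vectors.
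> 2. For $t=1,\dots,T$:
>    - Compute the compact SVD $D_{p^t}^{1/2}GD_{q^t}^{1/2}=P\Sigma Q^T$.
>    - Set $\Phi_t=\operatorname{tr}\Sigma$ and $V_t=D_{p^t}^{1/2}PQ^TD_{q^t}^{1/2}$.
>    - Set $p^{t+1}_i=(P\Sigma P^T)_{ii}/\Phi_t$ and $q^{t+1}_j=(Q\Sigma Q^T)_{jj}/\Phi_t$.
> 3. Return the pair $(V_t,\Phi_t)$ with the largest $\Phi_t$.

**Theorem 2.** *Let $K_G<1.783$ be Grothendieck's constant. The output $(V,\Phi)$ of Algorithm 1 satisfies $\|V\|_\square\le1$ and*

$$\langle G,V\rangle=\Phi\ge\frac{\|G\|_*}{K_G\,(MJ)^{1/(2T)}}.$$

*In particular, $\Phi\ge\|G\|_*/3$ for $T=\lceil\log(2MJ)\rceil$.*

*Proof.* Given in Supplemental Section A. □

For $G=\nabla F(W)$, the update $W-\Phi V$ decreases $F$ by at least $\Phi^2/2$. When $T=1$, this is Equation 28 of Carlson et al. [2015a], and increasing $T$ never weakens the guarantee. For the plain RBM and $T=\lceil\log(2MJ)\rceil$, the guarantee is within a constant factor of that of every majorizing norm, at every iterate.

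### 3.3 Rescaled Spectral Descent

Given samples $(v^b,h^b)_{b\le B}$ from $p_W$, we estimate the gradient at $W+U$ by importance weighting, following Geyer and Thompson [1992]:

$$\hat G(U)=\frac{\sum_b e^{(v^b)^TUh^b}\,v^b(h^b)^T}{\sum_b e^{(v^b)^TUh^b}}-\nabla g(W+U). \tag{4}$$

> **Algorithm 2** Rescaled Spectral Descent
>
> Set $W=W_0$ and $T=\lceil\log(2MJ)\rceil$. Repeat for at most $R$ rounds:
> 1. Draw $B$ samples from $p_W$ and set $U=0$.
> 2. Repeat $\lceil8/\epsilon\rceil$ times:
>    - Compute $(V,\Phi)=\mathrm{Sharp}(\hat G(U),T)$.
>    - If $\Phi\le\epsilon/4$, return $W+U$. Otherwise set $U\leftarrow U-(\epsilon/8)V$.
> 3. Set $W\leftarrow W+U$.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$ and*

$$R=\Big\lfloor\frac{16\Delta}{\epsilon}\Big\rfloor+1,\qquad B=\Big\lceil C\,\frac{r\log(2MJ)+\log(2R/\delta)}{\epsilon^2}\Big\rceil .$$

*For every weighted RBM objective with initial gap at most $\Delta$, Algorithm 2 returns an $\epsilon$-solution with probability at least $1-\delta$. It uses at most $R$ rounds and $RB$ samples.*

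*Proof.* Given in Supplemental Section B. □

No bound on the size of $W$ is required. For an RBM likelihood we have $F\ge0$, so $\Delta=F(W_0)$ is always admissible.

### 3.4 A matching lower bound

**Theorem 4.** *Let $\epsilon\in(0,1)$ and $\Lambda=\log(2MJ/\epsilon)$. Assume that $J\ge C\Lambda$ and $C\epsilon\Lambda^2\le\Delta\le1$. Suppose that a randomized black-box algorithm returns a weak $\epsilon$-solution with probability at least $1/2$ for every $M\times J$ weighted RBM objective and every starting point with gap at most $\Delta$. Then, in the worst case:*

*(a) it draws at least $c\,r\Delta/(\epsilon^3\Lambda^6)$ samples;*

*(b) if it draws at most $(MJ/\epsilon)^{10}$ samples, it uses at least $c\,\Delta/(\epsilon\Lambda^2)$ rounds.*

*Proof.* Given in Supplemental Section C. □

The hard model is a mixture of about $r$ components. Each component contains a chain of about $\Delta/\epsilon$ hidden regions. Inside a region, a slope of size about $\epsilon$ points to the next one, and detecting this slope takes about $\epsilon^{-2}$ samples. Every solution must reach the end of a constant fraction of the chains. Multiplying the three counts gives part (a).

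### 3.5 Discussion of potential issues

**Inexact samples.** Theorem 3 counts independent samples and makes no claim about mixing. If each sample is within total variation $\delta/(RB)$ of its target, conditionally on the past, a coupling gives the same result with failure probability $2\delta$. Sampling from general RBMs is computationally hard [Long and Servedio, 2010].

**Arithmetic.** An inner step costs $O(BMJ)$ operations, one evaluation of $\nabla g$, and $T$ SVDs. The saving is in sampling, and the number of inner steps remains $O(\Delta/\epsilon^2)$ for $\epsilon\le\Delta$.

**Scope of the lower bound.** Theorem 4 concerns the weighted class. No such bound is possible for the plain RBM, because an unrestricted algorithm could sum over all states. For $\Delta>1$, the theorem gives only the bounds for $\Delta=1$.

## 4 Related Work

Spectral descent was combined with adaptive preconditioning by Carlson et al. [2015b]. Bernstein and Newhouse [2024] and Pethick et al. [2025] develop the choice of norm as a design principle, and the latter prove $\epsilon^{-4}$ stochastic rates.

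The exponent three is familiar from variance reduction [Fang et al., 2018], including versions for spectral updates [Sfyraki and Wang, 2025] and versions based on importance weights [Xu et al., 2020]. Theorem 3 attains it in the optimal norm, with dimension factor $\min(M,J)$ and only $O(\Delta/\epsilon)$ rounds.

Arjevani et al. [2023] prove an $\epsilon^{-3}$ lower bound for general mean-squared-smooth problems in Euclidean space. Their construction designs the gradient noise separately from the objective and needs dimension polynomial in $1/\epsilon$. Here the objective determines the sampling distribution, and the dimension may be logarithmic in $1/\epsilon$. Our use of a hidden random path follows lower bounds for local search [Aldous, 1983; Aaronson, 2006; Hubáček and Yogev, 2017].

Grothendieck's inequality has been used to approximate the cut norm [Alon and Naor, 2006] and to compute matrix factorizations [Tropp, 2009]. Related rounding arguments approximate log partition functions [Li and Risteski, 2016]. The quantity approximated by Algorithm 1 is the $\gamma_2$ norm, in the form given by Lee et al. [2008]. A one-sided version of the iteration appears in Denisov et al. [2022]. Our analysis adapts the telescoping argument of Cohen et al. [2019] for John ellipsoids.

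For fully observed exponential families, where the objective is convex, Domke [2015] bounds the sampling effort of gradient descent, and Glaser et al. [2024] analyze contrastive divergence.

## 5 Discussion

The spectral step is the first iterate of a short rescaling procedure that reaches the optimal RBM geometry up to a constant. In that geometry, reusing each minibatch over a unit ball attains the black-box limits on both samples and rounds, up to logarithmic factors, in the range of Theorem 4. We have not determined whether the cost must keep growing linearly in $\Delta$ beyond $\Delta=1$. The guarantees concern first-order stationarity, and we have not tested the method empirically.

# Supplemental Material

## A Geometry

### Proof of Theorem 1

The second derivative of $F$ at $W$ in direction $U$ is

$$\operatorname{Var}_{p_W}(v^TUh)-\frac1N\sum_n\operatorname{Var}_n(v_n^TUh), \tag{5}$$

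where $\operatorname{Var}_n$ uses the law proportional to $\omega_n(h)e^{v_n^TWh}$. Since $|v^TUh|\le\|U\|_\square$, this is at most $\|U\|_\square^2$. Taylor's theorem gives (3). This is the argument of Carlson et al. before they pass to the spectral norm.

For the converse, (3) implies that (5) is at most $\mathcal N(U)^2$ for every $W$. Let $(v^*,h^*)$ attain $\|U\|_\square$. By averaging over all pairs, there is a pair $(i_0,j_0)$ with

$$S:=\sum_{i\ne i_0,\;j\ne j_0}U_{ij}v_i^*h_j^*\ge\Big(1-\frac1M\Big)\Big(1-\frac1J\Big)\|U\|_\square .$$

Choose a sign $\tau$ with $\tau U_{i_0j_0}\ge0$. Set $W_{ij_0}=t2^iv_i^*$ for $i\ne i_0$ and $W_{i_0j}=t\tau h_j^*$ for $j\ne j_0$. Set all other entries to zero.

The interaction graph consists of two disjoint stars. As $t\to\infty$, $p_W$ converges to the law of

$$h_{j_0}=a,\quad v_i=av_i^*\ \ (i\ne i_0),\qquad v_{i_0}=\tau b,\quad h_j=bh_j^*\ \ (j\ne j_0),$$

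where $a,b$ are independent uniform signs. Under this law, $v^TUh$ equals $ab\,(S+|U_{i_0j_0}|)$ plus a constant. Its variance is at least $S^2$.

Given any visible vector, every hidden unit receives an input of magnitude at least $t$. For $j_0$, this holds because a signed sum of distinct powers of two is a nonzero integer. Hence all the variances $\operatorname{Var}_n$ tend to zero, and $\mathcal N(U)\ge S$. □

### Proof of Theorem 2

Assume $G\ne0$. For a sign vector $v$ and a probability vector $p$, the vector $D_p^{1/2}v$ has unit length. Thus $\|V_t\|_\square\le1$. Also $\langle G,V_t\rangle=\langle P\Sigma Q^T,PQ^T\rangle=\Phi_t$.

We use Grothendieck's theorem in factorization form [Pisier, 2012; Tropp, 2009]. It states that every real matrix $U$ equals $D_p^{1/2}XD_q^{1/2}$ for some probability vectors $p,q$ and some $X$ with $\|X\|_{S_\infty}\le K_G\|U\|_\square$. Consequently

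$$\|G\|_*\le K_G\max_{p,q}\|D_p^{1/2}GD_q^{1/2}\|_{S_1}. \tag{6}$$

Fix maximizers $p,q$, and put $H=D_p^{1/2}GD_q^{1/2}$. Discard the zero rows and columns of $G$. By induction, all $p_i^t$ and $q_j^t$ on the remaining indices lie in $(0,1]$.

The function

$$\psi(a,b)=\log\|e^{D_a}He^{D_b}\|_{S_1}$$

is convex. To see this, restrict $(a,b)$ to a line and let the line parameter $z$ be complex. The matrix is analytic in $z$ and bounded on vertical strips. Its nuclear norm depends only on $\operatorname{Re}z$, since the imaginary part contributes diagonal unitary factors. Apply Hadamard's three-lines theorem to its pairing with each matrix of spectral norm one, and take the supremum.

Define $a^t_i=\frac12\log(p_i^t/p_i^{t+1})$ and $b^t_j=\frac12\log(q_j^t/q_j^{t+1})$. With the SVD from step $t$,

$$e^{D_{a^t}}He^{D_{b^t}}=\big(D_{p/p^{t+1}}^{1/2}P\Sigma^{1/2}\big)\big(D_{q/q^{t+1}}^{1/2}Q\Sigma^{1/2}\big)^T,$$

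where division is entrywise. The first factor has squared Frobenius norm

$$\sum_i\frac{p_i}{p_i^{t+1}}(P\Sigma P^T)_{ii}=\Phi_t\sum_ip_i\le\Phi_t,$$

and the same bound holds for the second. The nuclear norm of a product is at most the product of the Frobenius norms, so $\psi(a^t,b^t)\le\log\Phi_t$. By convexity, the averages $\bar a,\bar b$ over $t$ satisfy $\psi(\bar a,\bar b)\le\log\Phi$.

These averages telescope:

$$e^{\bar a_i}=(p_i^1/p_i^{T+1})^{1/(2T)}\ge M^{-1/(2T)},\qquad e^{\bar b_j}\ge J^{-1/(2T)}.$$

Therefore $\|H\|_{S_1}\le(MJ)^{1/(2T)}\Phi$. Combine this with (6). The last claim follows from $1.783\sqrt e<3$. □

## B The Upper Bound

**Lemma 1.** *Fix $W$ and draw $B$ independent samples from $p_W$. With probability at least $1-\delta$,*

$$\sup_{\|U\|_\square\le1}\|\hat G(U)-\nabla F(W+U)\|_*\le C\sqrt{\frac{r\log(2MJ)+\log(2/\delta)}{B}} .$$

*Proof.* The term $\nabla g$ cancels, so by transposition we may assume $r=J$. Let $U_i$ denote the $i$th row of $U$. Khintchine's inequality [Szarek, 1976], with $h$ uniform, gives Littlewood's estimate

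$$\|U\|_\square\ge\mathbb E_h\sum_i|\langle U_i,h\rangle|\ge\frac1{\sqrt2}\sum_i\|U_i\|_2 .$$

Hence $\|G\|_*\le\sqrt2\max_i\|G_i\|_2$ for every $G$.

Condition on the samples, and let $\sigma_b$ be independent uniform signs. The Euclidean norm of each row of $\sum_b\sigma_bv^b(h^b)^T$ has mean at most $\sqrt{BJ}$. Changing one sign changes this norm by at most $2\sqrt J$, so it is subgaussian about its mean with variance proxy $BJ$. The Rademacher complexity of $\mathcal L=\{(v,h)\mapsto v^TUh:\|U\|_\square\le1\}$ is therefore

$$\frac1B\,\mathbb E_\sigma\Big\|\sum_b\sigma_bv^b(h^b)^T\Big\|_*\le\rho:=\sqrt{2J/B}\,\big(1+\sqrt{2\log M}\big).$$

Functions in $\mathcal L$ take values in $[-1,1]$. Composition with an $L$-Lipschitz map multiplies Rademacher complexity by at most $L$ [Ledoux and Talagrand, 1991]. So $\{e^u:u\in\mathcal L\}$ has complexity at most $e\rho$. The identity $4e^uw=(e^u+w)^2-(e^u-w)^2$ shows that $\{e^uw:u,w\in\mathcal L\}$ has complexity at most $(e+1)^2\rho$.

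Write $\mathbb E$ and $\hat{\mathbb E}$ for the model and sample means. Both classes are bounded by $e$. By symmetrization and the bounded differences inequality, with probability at least $1-\delta$ the two means differ by at most

$$\zeta=C\big(\rho+\sqrt{\log(2/\delta)/B}\big)$$

on both classes. We have $\mathbb Ee^u\ge1/e$ and $|\hat{\mathbb E}(e^uw)|\le\hat{\mathbb E}e^u$. Thus

$$\left|\frac{\hat{\mathbb E}(e^uw)}{\hat{\mathbb E}e^u}-\frac{\mathbb E(e^uw)}{\mathbb Ee^u}\right|\le2e\zeta .$$

For $u=v^TUh$ and $w=v^TVh$, the left side is $|\langle\hat G(U)-\nabla F(W+U),V\rangle|$. Take the supremum over $U$ and $V$. □

### Proof of Theorem 3

Apply Lemma 1 in each round, conditionally on the past, with failure probability $\delta/R$. With probability at least $1-\delta$, the error is at most $\epsilon/8$ on the unit ball in every round. Each evaluation of $\hat G$ follows at most $\lceil8/\epsilon\rceil-1$ steps in its round, so it takes place inside that ball.

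If $\Phi>\epsilon/4$, then $\langle\nabla F(W+U),V\rangle\ge\epsilon/8$. By Theorem 1, the step decreases $F$ by at least $\epsilon^2/128$. A completed round thus decreases $F$ by at least $\epsilon/16$. Since $R\epsilon/16>\Delta$, the algorithm returns before completing $R$ rounds.

At the returned point $F\le F(W_0)$, and Theorem 2 gives $\|\nabla F\|_*\le3\epsilon/4+\epsilon/8<\epsilon$. □

The first row of the table in Section 1 follows in the same way. Use $T=1$, a fresh batch at each step, and the update $W-\Phi V$. If $\Phi>\epsilon/2$, the decrease is at least $\Phi^2/2-\Phi\epsilon/8\ge\epsilon^2/16$. Otherwise $W$ is a weak $\epsilon$-solution.

## C The Lower Bound

We construct a random objective on which any algorithm with too few samples or rounds succeeds with probability less than $1/2$.

### C.1 Parameters

For a large universal constant $C_0$, set

$$m=\lceil C_0\Lambda\rceil,\qquad\kappa=\frac\Delta4,\qquad K=\Big\lfloor\frac{\kappa}{40000\,m^{3/2}\epsilon}\Big\rfloor-2,$$

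$$\alpha=\frac1{(K+2)m},\qquad\lambda=\frac1{\lceil400/(\kappa\alpha)\rceil},\qquad n_1=\big\lfloor(\kappa\alpha m)^{-2}\big\rfloor .$$

If $C$ is large relative to $C_0$, the hypotheses of Theorem 4 give $K\ge3$ and $J\ge3m+1$. Since $\lambda\ge\kappa\alpha/401$, we have

$$96\sqrt m\,\epsilon\le\lambda\le\frac{\kappa\alpha}{400},\qquad K\ge\frac{c\Delta}{m^{3/2}\epsilon},\qquad n_1\ge\frac c{m^3\epsilon^2}. \tag{7}$$

Also $K+2\le1/\epsilon$ and $n_1\le1/\epsilon^2$. Thus any fixed polynomial in $K$, $n_1$, $m$ and $MJ/\epsilon$, multiplied by $e^{-m/200}$, can be made as small as we wish by the choice of $C_0$. In particular, we may assume

$$\nu:=Ke^{-m/200}\le\alpha/1000 .$$

### C.2 One chain

Split $x\in\{\pm1\}^{3m}$ into three registers of $m$ bits, numbered $0,1,2$. Take keys $z_0,\dots,z_{K+1}\in\{\pm1\}^m$, and assign $z_k$ to register $k\bmod3$. The keys $z_0,z_1$ are all ones. The others are independent and uniform. Let $d_k(x)$ be the Hamming distance between $z_k$ and its register in $x$.

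For $1\le k\le K$, define a region and a reward:

$$\mathcal R_k=\{x:d_{k-1}(x)\le m/10,\ d_k(x)\le m/10\},$$

$$y_k(x)=\mathbf 1_{\mathcal R_k}(x)\Big[1+\alpha\big((k+2)m-d_{k-1}(x)-d_k(x)-d_{k+1}(x)\big)\Big].$$

Put $y_0=0$ and $y=\max_ky_k$. Then $y$ takes values in $\{0\}\cup[1,2]$, and $y_k\ge y_{k-1}$ on $\mathcal R_k$.

For $\theta\in\mathbb R^{3m}$, let $\mathbb P_\theta$ be the product law proportional to $e^{\langle\theta,x\rangle}$. Define

$$Y(\theta)=\mathbb E_\theta\,y,\qquad L(\theta)=\sum_\ell\log\cosh\theta_\ell,\qquad\Psi(\theta)=\log\Big(1-\frac{\kappa Y(\theta)}2\Big)+\lambda L(\theta).$$

The keys are *separated* if any two in the same register differ in at least $0.4m$ places. By Hoeffding's inequality, this fails with probability at most $(K+2)^2e^{-0.02m}$. We say that $\theta$ is *near* $z_k$ if $\mathbb E_\theta d_k<0.2m$.

**Lemma 2.** *Suppose that the keys are separated, $Y(\theta)\ge1/4$, and $\|\nabla\Psi(\theta)\|_\infty<\lambda/2$. Then $\theta$ is near $z_K$.*

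*Proof.* For a coordinate $\ell$ and a sign $b$, let $x^{\ell,b}$ be $x$ with that coordinate set to $b$. Write

$$\pi=\mathbb P_\theta(x_\ell=b),\qquad I=\mathbb E_\theta\big[y(x^{\ell,b})-y(x^{\ell,-b})\big].$$

Differentiation gives

$$-b\,\partial_\ell\Psi=\frac{\kappa}{2-\kappa Y}\,2\pi(1-\pi)I-\lambda(2\pi-1).$$

Suppose $I\ge\alpha/10$. If $\pi\le1/4$, the right side is at least $\lambda/2$. If $1/4\le\pi\le0.95$, it is at least $0.095\,\kappa\alpha/20-\lambda\ge\lambda/2$, by (7). Both cases are excluded by hypothesis. Hence

$$I\ge\alpha/10\quad\Longrightarrow\quad\pi>0.95. \tag{8}$$

Call $\mathcal R_k$ *live* if $\theta$ is near both $z_{k-1}$ and $z_k$. Call $x$ *stray* if it is within Hamming distance one of a region that is not live. By Hoeffding's inequality, $x$ is stray with probability at most $Ke^{-2(0.1m-1)^2/m}\le\nu$. Since $\mathbb P_\theta(y>0)\ge Y/2\ge1/8$, some region is live. Let $k$ be the largest live index.

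By separation and the triangle inequality, $\theta$ is near at most one key in each register. Any two regions constrain a common register, so two live regions share a key. Thus only $\mathcal R_{k-1}$ and $\mathcal R_k$ can be live. If $x$ is not stray, then $y=\max(y_{k-1},y_k)$ at $x$ and at all its neighbors.

Take a coordinate in the register of $z_{k-1}$ or of $z_k$, and let $b$ be the corresponding key bit. Changing this coordinate from $-b$ to $b$ does not decrease $y_{k-1}$ or $y_k$. It increases each of them by at least $\alpha$ whenever the new value is positive. The same then holds for their maximum. On stray points the change in $y$ is at least $-2$. Therefore

$$I\ge\alpha(1/8-\nu)-2\nu\ge\alpha/10 .$$

By (8), each bit in these two registers agrees with its key with probability above $0.95$. Hoeffding's inequality now gives $\mathbb P_\theta(x\notin\mathcal R_k)\le2e^{-m/200}\le\nu$.

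Finally, take a coordinate in the third register, and let $b$ be the corresponding bit of $z_{k+1}$. If $x\in\mathcal R_k$ is not stray, then both $x^{\ell,b}$ and $x^{\ell,-b}$ lie in $\mathcal R_k$, and $y=y_k$ at both. The difference in $y$ is then exactly $\alpha$. So $I\ge\alpha(1-2\nu)-4\nu\ge\alpha/10$, and (8) shows that $\theta$ is near $z_{k+1}$. If $k<K$, this makes $\mathcal R_{k+1}$ live, contradicting the choice of $k$. Hence $k=K$. □

### C.3 Embedding the chains in an RBM

Let $s$ be the largest power of two not exceeding $\min(M,J/(3m+1))$. Then $s\ge r/(8m)$. Take $s$ independent chains, with rewards $y^i$ and associated functions $Y_i,\Psi_i$. Let $H_1,\dots,H_s$ be the rows of a Hadamard matrix of order $s$, and set

$$M_0=s\lfloor M/s\rfloor\ge\frac M2,\qquad J_0=s\Big\lfloor\frac J{s(3m+1)}\Big\rfloor\ge\frac J{8m}.$$

**States.** Let $\xi_i\in\{\pm1\}^M$ consist of copies of $H_i$ on its first $M_0$ coordinates and ones elsewhere. Divide the hidden layer into $3m+1$ blocks of length $J_0$, indexed by $\ell=0,\dots,3m$, and a remainder. With $x_0=1$, let $\eta_i(x)$ consist of copies of $x_\ell H_i$ on block $\ell$ and ones on the remainder. Define

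$$\omega\big(\xi_i,\eta_i(x)\big)=1,\qquad\omega\big(-\xi_i,-\eta_i(x)\big)=1-\kappa y^i(x),$$

and let $\omega$ vanish elsewhere. The listed states are distinct. On both states indexed by $(i,x)$,

$$v^TWh=\beta_i+\langle\theta_i,x\rangle,$$

where $\beta_i\in\mathbb R$ and $\theta_i\in\mathbb R^{3m}$ are linear functions of $W$.

These functions can be prescribed freely. Let $\tilde\xi_i$ be $\xi_i$ with its remainder set to zero. Let $\tilde\eta_{i\ell}$ consist of copies of $H_i$ on block $\ell$ and zeros elsewhere. For vectors $u_i\in\mathbb R^{3m+1}$, the matrix

$$U=\frac1{M_0J_0}\sum_{i,\ell}u_{i\ell}\,\tilde\xi_i\tilde\eta_{i\ell}^T$$

produces $(\beta_i,\theta_i)=u_i$. The $\tilde\xi_i$ are mutually orthogonal, as are the $\tilde\eta_{i\ell}$. Hence

$$\sqrt{MJ}\,\|U\|_{S_\infty}=\sqrt{\frac{MJ}{M_0J_0}}\,\max_i\|u_i\|_2\le4\sqrt m\,\max_i\|u_i\|_2. \tag{9}$$

**Data.** For each $i$, include $2/\lambda$ examples with $v_n=\xi_i$. All but two have $\omega_n=\omega(\xi_i,\cdot)$. For the remaining two, $\omega_n$ is the indicator of $\eta_i(\mathbf 1)$ and of $\eta_i(-\mathbf 1)$, respectively. Thus $F$ is a negative log-likelihood in which a fraction $\lambda$ of the examples is fully observed. The function $g$ does not depend on the keys.

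Up to additive constants, which we drop,

$$f=\log\frac1s\sum_ie^{\mu_i},\qquad\mu_i=\beta_i+L(\theta_i)+\log\Big(1-\frac{\kappa Y_i(\theta_i)}2\Big),$$

and $g=\frac1s\sum_i[\beta_i+(1-\lambda)L(\theta_i)]$. It follows that

$$F=\Big[\log\frac1s\sum_ie^{\mu_i}-\frac1s\sum_i\mu_i\Big]+\frac1s\sum_i\Psi_i(\theta_i). \tag{10}$$

The bracket is nonnegative by Jensen's inequality. Also $L\ge0$, and $\log(1-t)\ge-4t/3$ on $[0,1/4]$. Therefore

$$F\ge-\frac{2\kappa}{3s}\sum_iY_i(\theta_i)\ge-\frac{4\kappa}3. \tag{11}$$

**Starting point.** Choose $W_0$ so that every $\beta_i$ is zero and every $\theta_i$ equals $2$ on registers $0,1$ and zero on register $2$. This choice does not depend on the random keys. Hoeffding's inequality gives $Y_i\ge\mathbb P_{\theta_i}(\mathcal R_1)\ge0.99$. Since all the $\theta_i$ coincide and $L(\theta_i)\le4m$,

$$F(W_0)\le\log(1-0.495\kappa)+4m\lambda\le-0.49\kappa. \tag{12}$$

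By (11) and (12), the initial gap is at most $\Delta$ for every choice of keys.

**Lemma 3.** *If $W$ is a weak $\epsilon$-solution, then for at least $s/8$ indices $i$, either the keys of chain $i$ are not separated or $\theta_i$ is near that chain's key $z_K$.*

*Proof.* Since $F(W)\le F(W_0)$, (11) and (12) give $\frac1s\sum_iY_i\ge0.735$. As $Y_i\le2$, at least $s/4$ indices satisfy $Y_i\ge1/4$.

For each $i$, choose a signed coordinate direction in $\theta_i$ along which the derivative of $\Psi_i$ equals $\|\nabla\Psi_i\|_\infty$. The derivative of $\mu_i$ in this direction is the mean of $\pm x_\ell$ under the law proportional to $e^{\langle\theta_i,x\rangle}(2-\kappa y^i(x))$. It therefore lies in $[-1,1]$. Cancel it by a simultaneous change in $\beta_i$. This gives a direction $u_i$ with $\|u_i\|_2\le\sqrt2$.

Along the corresponding matrix $U$, the bracket in (10) has derivative zero. By (9) and (7),

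$$\frac1s\sum_i\|\nabla\Psi_i\|_\infty=\langle\nabla F,U\rangle\le\|\nabla F\|_{S_1}\|U\|_{S_\infty}\le6\sqrt m\,\epsilon\le\frac\lambda{16}.$$

So at most $s/8$ indices have $\|\nabla\Psi_i\|_\infty\ge\lambda/2$. At least $s/8$ indices therefore satisfy both conditions on $\theta$ in Lemma 2, which gives the claim. □

### C.4 Proof of Theorem 4

**Reduction to coin queries.** A *query* $(i,x)$ returns an independent coin with success probability $(1-\kappa y^i(x))/2\in[1/4,1/2]$.

Queries simulate $p_W$ exactly by rejection sampling. Propose $(i,x)$ with probability proportional to $e^{\beta_i+\langle\theta_i,x\rangle}$, together with a uniform sign $\sigma$. This requires no knowledge of the keys. If $\sigma=+1$, accept with probability $1/2$. If $\sigma=-1$, accept according to the queried coin. On acceptance, return $(\sigma\xi_i,\sigma\eta_i(x))$. Each proposal is accepted with probability at least $3/8$, so a sample costs at most three queries in expectation.

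After the algorithm outputs $W$, append one final query for each chain $i$, drawn from $\mathbb P_{\theta_i}$. Say that $x$ is *close* to $z_j$ if $d_j(x)\le0.3m$. We use two facts:

- A point independent of a random key is close to it with probability at most $e^{-0.08m}$, by Hoeffding's inequality.
- If $\theta_i$ is near $z_K$, the final query is close to $z_K$ with probability at least $1/3$, by Markov's inequality.

**Part (a).** Fix a chain, and regard all other chains as part of the algorithm's internal randomness. Divide the first $(K-1)n_1$ queries to this chain into consecutive stages $k=1,\dots,K-1$ of $n_1$ queries each. Call the chain *lucky* if, for some $k$, a query in stage $k$ is close to a key $z_j$ with $k<j\le K$.

Consider the *truncated experiment*, in which stage $k$ is answered using $\max_{j\le k}y_j$ in place of $y$. These two functions agree at every query that does not make the chain lucky. The true and truncated experiments can thus be coupled until the first such query, and the probability of being lucky is the same in both.

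In the truncated experiment, answers in stage $k$ depend only on $z_0,\dots,z_{k+1}$. A query in that stage is therefore independent of $z_j$ for $j\ge k+2$.

To handle $z_{k+1}$, consider a *null experiment* that also replaces $d_{k+1}$ with zero in $y_k$ during stage $k$. There, all queries in stage $k$ are independent of $z_{k+1}$. The replacement changes each coin probability by at most $\kappa\alpha m/2$ and keeps it in $[1/4,1/2]$. Conditionally on the keys and the past, each answer has $\chi^2$-divergence at most $\frac43(\kappa\alpha m)^2$ from its null law. Through stage $k$, the likelihood ratio of the truncated experiment to the null one therefore has second moment, under the null, at most

$$\Big(1+\tfrac43(\kappa\alpha m)^2\Big)^{n_1}\le e^{4/3}<4 .$$

By Cauchy–Schwarz, any given query in stage $k$ of the truncated experiment is close to $z_{k+1}$ with probability at most $2e^{-0.04m}$. A union bound over queries and keys gives

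$$\mathbb P(\text{lucky})\le2K^2n_1e^{-0.04m}\le1/1000 .$$

Call a chain *expensive* if it receives at least $(K-1)n_1$ queries before the final one. If a chain is not expensive and $\theta_i$ is near $z_K$, its final query makes it lucky with probability at least $1/3$. This combination therefore has probability at most $3/1000$. Separation fails with probability at most $1/1000$.

Suppose that the algorithm draws at most $s(K-1)n_1/300$ samples. The expected number of expensive chains is then at most $s/100$. So the expected number of indices counted in Lemma 3 is at most $s/50$. By Markov's inequality, the algorithm succeeds with probability at most $8/50<1/2$.

Hence a successful algorithm needs more than

$$\frac{s(K-1)n_1}{300}\ge\frac{c\,r\Delta}{m^{11/2}\epsilon^3}$$

samples, where we used (7) and $s\ge r/(8m)$. This proves (a).

**Part (b).** Suppose that the algorithm uses at most $K-2$ rounds and $S\le(MJ/\epsilon)^{10}$ samples. At the start of each round, generate $m$ proposals for each requested sample and make all the resulting queries at once. The probability that some sample has all its proposals rejected is at most $S(5/8)^m\le1/100$. Outside this event, the simulation agrees with the exact one.

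Fix a chain. Let stage $k$ now consist of its queries in round $k$, and place the final query in stage $K-1$. Define luck and the truncated experiment as before. In that experiment, the queries of stage $k$ depend only on answers from earlier stages. They are therefore independent of all $z_j$ with $j>k$, and

$$\mathbb P(\text{lucky})\le(Sm+1)Ke^{-0.08m}\le1/1000 .$$

As in part (a), each index is counted in Lemma 3 with probability at most $4/1000$. The algorithm thus succeeds with probability at most $0.032+0.01<1/2$. At least $K-1$ rounds are necessary, and (7) gives (b). □
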